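\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{Sharp Dimension-Free Stability of the Fenchel-Young Representation in Probability Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability distribution (PD) learning framework of Qi, Gong and Li rests on a uniqueness theorem: a convex loss whose expectation is always minimized at the mean is a Fenchel-Young loss. That theorem and its strongest known forms require exact optimality of the mean for all distributions. This paper proves a quantitative version and determines its optimal rate. Let the loss be convex and Lipschitz in the prediction on a $d$-dimensional convex set, and let the mean be optimal only up to $\eps$, and only for distributions with at most $n\ge3$ atoms. First, we show that the loss is uniformly within a universal multiple of
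\[
\sqrt{\eps}\,\log\frac1\eps\,\Big(1+\frac{\log\min\{d+1,1/\eps\}}{\log n}\Big)
\]
of a Fenchel-Young loss. Three atoms therefore give error $O(\sqrt\eps\log^2(1/\eps))$ in every dimension. Second, we show that this rate is attained, up to a universal constant, for all $d$, $n$ and $\eps$. Finally, we show that without convexity no dimension-free stability holds for any fixed $n$, although convexity is not needed for the exact theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} analysis of learning that is carried out for one family of losses is only as general as that family. Qi, Gong and Li~\cite{QGL} study optimization and generalization in deep learning through Fenchel-Young losses~\cite{BMN}, and they justify this choice by a uniqueness theorem~\cite[Proposition~1]{QGL}. Its hypotheses are \emph{extended convexity}, a strengthened convexity of the loss $\ell(y,p)$ in the prediction $p$, and \emph{expectation optimality}, which says that $\E\,\ell(Y,p)$ is minimized at $p=\E Y$ for every distribution of the label $Y$. Its conclusion is that
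\begin{equation}
\label{eq:exact}
\ell(y,p)-\ell(y,y)=d_\Phi(y,g(p))
\end{equation}
for a strictly convex $\Phi$ and the link $g=\nabla\Phi$.

Theorems of this kind go back to Savage~\cite{Savage} and are now known in great generality~\cite{BGW,AF,FK}. They give no information, however, about a loss for which the mean is only nearly optimal, as happens after clipping, smoothing or adding a small penalty. The usual proofs do not adapt directly, since they differentiate the optimality condition or work away from the boundary of the domain.

There is also a reason to expect any robust statement to deteriorate with the number of classes. A function on the $K$-class simplex that is nearly affine on every segment can be at distance of order $\log K$ from all affine functions, as the Shannon entropy shows~\cite{DHR}. We find that this obstruction does occur for general losses, and that convexity in the prediction removes it. Our results are the following.
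\begin{itemize}
\item We prove that \eqref{eq:exact} holds for a suitable link, up to the uniform error displayed in the abstract, when the mean is $\eps$-optimal for distributions with at most $n\ge 3$ atoms (Proposition~\ref{prop:main}). The bound holds on every bounded convex set, including its boundary, and assumes no regularity in the label.

\item On the probability simplex, when all distributions are tested as in~\cite{QGL}, we show that the link can be taken to be an exact subgradient of $\Phi$, with the optimal error $O(\sqrt\eps\log(1/\eps))$ (Proposition~\ref{prop:link}). The approximating loss then satisfies expectation optimality exactly.

\item We construct smooth, strongly convex losses that attain the rate for every dimension, every $n$ and every $\eps$. We also show that convexity, the third atom and the Lipschitz condition are each needed for a dimension-free uniform bound (Proposition~\ref{prop:lower}).
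\end{itemize}

\textbf{Organization}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:framework} formulates the problem. Upper bounds appear in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Related work}
\label{sec:related}

Two lines of research bear on our question: exact characterizations of losses, and the stability of functional inequalities.

Shuford, Albert and Massengill~\cite{SAM} described the proper binary losses, and Savage~\cite{Savage} related the elicitation of means to convex functions. Banerjee, Guo and Wang~\cite{BGW} proved under smoothness assumptions that a loss minimized at the mean is a Bregman divergence. Abernethy and Frongillo~\cite{AF} and Frongillo and Kash~\cite{FK} weakened these assumptions. The latter paper, which dispenses with differentiability, is the closest earlier work. More recent characterizations start from the bias-variance decomposition~\cite{Heskes} or from maximum likelihood~\cite{Qi26}, and convexity of proper losses is studied in~\cite{WVR,PW}. These works concern losses that satisfy their defining condition exactly. We know of no earlier bound on the distance from an approximately mean-optimal loss to the Fenchel-Young family.

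Hyers and Ulam~\cite{HU} proved that an approximately convex function of $d$ variables is close to a convex one. Cholewa~\cite{Cholewa} obtained a constant of order $\log d$, and Dilworth, Howard and Roberts~\cite{DHR} found the best constants for combinations of a given number of points. Brudnyi and Kalton~\cite{BK} treat approximately affine functions. The use of entropy as a counterexample goes back to Kalton~\cite{Kalton} and Ribe~\cite{Ribe}.

We borrow several ideas from these sources. Lemma~\ref{lem:profile} discretizes the fact that one partial loss of a proper binary loss determines the other~\cite{SAM}, and then applies the grouping argument of~\cite{Cholewa,DHR}. Our lower bounds use entropy in the manner of~\cite{Kalton,Ribe,DHR}. Replacing a distribution by a sample of dimension-free size is Maurey's empirical method~\cite{Pisier}. Proposition~\ref{prop:link} is related to the Br{\o}ndsted--Rockafellar theorem~\cite{BR}, which corrects an approximate subgradient by moving the base point; here the base point must stay fixed.

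\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

\par\textit{1.} $C\subset\R^d$, $d\ge1$, is a bounded convex set with nonempty interior, and $\|\cdot\|$ is any norm in which $C$ has diameter at most $1$. The simplex $\Delta_K$, with vertices $e_1,\dots,e_K$, is viewed inside its affine hull, so $d=K-1$. It carries the total variation norm $\frac12\|\cdot\|_1$.

\par\textit{2.} For a convex $\Phi:C\to\R$, we write $\partial\Phi$ for its subdifferential and put
\[
\Phi^*(\nu)=\sup_{y\in C}\{\langle y,\nu\rangle-\Phi(y)\},\qquad
d_\Phi(y,\nu)=\Phi(y)+\Phi^*(\nu)-\langle y,\nu\rangle .
\]

\par\textit{3.} Distributions on $C$ are finitely supported. The mean of $R$ is $\bar R$, and $\delta_y$ is the point mass at $y$. Shannon entropy is denoted by $H$, and logarithms are natural.

\par\textit{4.} Unless stated otherwise, $0<\eps\le1/4$ and $3\le n\le\infty$, with $1/\log\infty=0$. We put
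\[
\omega(\eps)=\sqrt\eps\,\log(1/\eps),
\]
and let $T$ be the least power of two with $T\ge\eps^{-1/2}$. Thus $T\ge2$ and $1/\eps\le T^2<4/\eps$.

\par\textit{5.} The letter $c$ and the symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ refer to universal constants.

\subsection{Lemmas}
We use three standard facts, whose short proofs are recalled in Appendix~\ref{app:standard}.

\begin{lemma}
\label{lem:cara}
Every distribution on $C$ is a finite mixture of distributions with the same mean and at most $d+1$ atoms.
\end{lemma}

\begin{lemma}
\label{lem:sandwich}
If $f:C\to\R$ satisfies $|\E_Rf-f(\bar R)|\le D$ for all $R$, then $\sup_C|f-A|\le D$ for some affine $A$.
\end{lemma}

\begin{lemma}
\label{lem:entropy}
For $x_1,\dots,x_n\in\Delta_k$ and $\lambda\in\Delta_n$,
$\;0\le H(\sum_j\lambda_jx_j)-\sum_j\lambda_jH(x_j)\le\log\min\{n,k\}$.
\end{lemma}

\subsection{Setting and basics}
A loss is a function $\ell:C\times C\to\R$ of a label and a prediction. As in the uniqueness theorem of~\cite{QGL}, labels range over all of $C$, so soft labels are included. We call $\ell$ \emph{convex} if every $\ell(y,\cdot)$ is convex. This is weaker than extended convexity. We write
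\[
\ell(R,p)=\E_{Y\sim R}\,\ell(Y,p),\qquad B(R,p)=\ell(R,p)-\ell(R,\bar R),
\]
and abbreviate $B(\delta_y,p)=\ell(y,p)-\ell(y,y)$ to $B(y,p)$.

\section{Framework of approximate expectation optimality}
\label{sec:framework}

\subsection{Problem formulation}

\begin{definition}
A loss is \emph{$(n,\eps)$-optimal} if $B(R,p)\ge-\eps$ for every $p\in C$ and every $R$ with at most $n$ atoms. It is \emph{$(n,\eps)$-admissible} if, in addition,
\begin{equation}
\label{eq:lip}
|\ell(y,p)-\ell(y,p')|\le\|p-p'\|\qquad\text{for all }y,p,p'\in C .
\end{equation}
\end{definition}

Expectation optimality corresponds to $n=\infty$ and $\eps=0$. Condition \eqref{eq:lip} sets the scale against which $\eps$ is measured. For an $L$-Lipschitz loss, our results are applied to $\ell/L$ with slack $\eps/L$.

For bounded convex losses, a Lipschitz bound is automatic away from the boundary. Suppose that every $\ell(y,\cdot)$ oscillates by at most $M$, and that a convex body $C'$ satisfies $C'+t(C'-C')\subset C$. Difference quotients of a convex function are monotone, so $\ell$ is $(M/t)$-Lipschitz on $C'$ for the norm with unit ball $C'-C'$. Losses that blow up at the boundary, such as cross-entropy, are covered in this way on the label-smoothed simplex.

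\subsection{Definitions of key terms}

\par\textit{Representation error.} The distance from $\ell$ to the Fenchel-Young family is
\[
\Err(\ell)=\inf_{\Phi,g}\ \sup_{y,p\in C}\big|\ell(y,p)-\ell(y,y)-d_\Phi(y,g(p))\big| ,
\]
where $\Phi:C\to\R$ is strictly convex and $g:C\to\R^d$ is any link. We write $\Err_\partial(\ell)$ for the same infimum under the constraint $g(p)\in\partial\Phi(p)$, which makes $d_\Phi(y,g(p))$ a Bregman divergence.

Neither infimum changes if $\Phi$ is only required to be convex. Indeed, one can add $\eta\|y\|_2^2$ to $\Phi(y)$, add $2\eta p$ to $g(p)$, and let $\eta\downarrow0$. Taking $\Phi=0$ and $g=0$ shows that $\Err\le\Err_\partial\le1$ under \eqref{eq:lip}.

\par\textit{Bias-variance defect.} Put
\[
a_R(p)=\ell(R,p)-\ell(\bar R,p),\qquad
D(R)=\sup_{p,p'}|a_R(p)-a_R(p')|,\qquad D(\ell)=\sup_RD(R).
\]
For a Fenchel-Young loss, $a_R$ is the variance term of the risk and does not depend on $p$. Thus $D(\ell)$ measures the failure of the bias-variance decomposition.

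\section{Stability of the loss function in PD learning}
\label{sec:upper}

\subsection{Stable form of the representation}
The main result is as follows.

\begin{proposition}[Stability of Fenchel-Young Representation]
\label{prop:main}
Let $\ell$ be $(n,\eps)$-admissible.
\par 1. If $\ell$ is convex, then
\begin{equation}
\label{eq:main}
\Err(\ell)\lesssim\omega(\eps)\Big(1+\frac{\log\min\{d+1,1/\eps\}}{\log n}\Big).
\end{equation}
In particular, $\Err(\ell)\lesssim\sqrt\eps\log^2(1/\eps)$ for all $C$, $d$ and $n\ge3$.
\par 2. Without convexity,
\begin{equation}
\label{eq:nonconvex}
\Err(\ell)\lesssim\omega(\eps)\Big(1+\frac{\log(d+1)}{\log n}\Big).
\end{equation}
\end{proposition}
See Appendix~\ref{app:main} for the proof. Since the error is uniform, it passes to every data distribution and every model. This gives a robust form of the risk decomposition in~\cite[Proposition~2]{QGL}.

\begin{corollary}
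\label{cor:risk}
Let $r>\Err(\ell)$. There are a strictly convex $\Phi$ and a link $g$ such that, for every finitely supported pair $(X,Y)$ with $Y\in C$ and every $C$-valued predictor $\pi$,
\[
\Big|\E\,\ell(Y,\pi(X))-\E\,\ell(Y,\E[Y|X])-\E\,d_\Phi\big(\E[Y|X],g(\pi(X))\big)\Big|\le3r .
\]
\end{corollary}

\subsection{Mechanism of dimension independence}
The proof begins by reducing the representation error to the bias-variance defect.

\begin{lemma}
\label{lem:defect}
Every loss satisfies $\Err(\ell)\ge D(\ell)/4$. Every $(n,\eps)$-admissible loss satisfies $\Err(\ell)\le4D(\ell)+2\eps$.
\end{lemma}

Next, we express $B(R,p)$ through a quantity that depends on $R$ only via its mean. Define
\begin{equation}
\label{eq:I}
I(z,p)=\sum_{k=2}^T\frac{T}{k(k-1)}\,B\Big(p,\;p+\frac kT(z-p)\Big).
\end{equation}

\begin{lemma}
\label{lem:profile}
Let $\ell$ be $(n,\eps)$-admissible.
\par 1. If $R$ has at most $n-1$ atoms, then $|B(R,p)-I(\bar R,p)|\lesssim\omega(\eps)$ for all $p$.
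\par 2. If $R$ has at most $N$ atoms, then $D(R)\lesssim\omega(\eps)(1+\log N/\log n)$.
\end{lemma}

These two lemmas, proved in Appendices~\ref{app:defect} and~\ref{app:profile}, lead to \eqref{eq:nonconvex}. To remove the dimension, we replace $R$ by a sample of size about $1/\eps$. The Lipschitz condition does not justify this step, because in a large simplex the sample mean can stay at distance nearly $1$ from $\bar R$. However, in \eqref{eq:I} the point $z$ occurs only in the prediction argument, where convexity applies. We exploit this through two estimates that lose no logarithmic factor.

\begin{lemma}
\label{lem:transfer}
Let $\ell$ be convex and $(3,\eps)$-optimal. Let $R$ have at most two atoms and mean $z$, and let $x=(z+w)/2$ with $w\in C$. Then, for $0<\eta\le1$,
\[
B(R,x)\le(1+\eta)B(z,x)+c\,\eps/\eta^2 .
\]
\end{lemma}

\begin{lemma}
\label{lem:signs}
Let $\ell$ be convex and $(3,\eps)$-admissible. Let $b$ be a power of two, $t>0$ and $v_1,\dots,v_b\in t(C-C)$. Suppose that $x+\sum_i\sigma_iv_i\in C$ for all $\sigma\in\{\pm1\}^b$. Then, for uniformly random $\sigma$,
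\[
\E\,B\Big(x+\sum_i\sigma_iv_i,\;x\Big)\le c\,b\,(t^2+\eps).
\]
\end{lemma}

The bound in Lemma~\ref{lem:signs} is linear in $b$, as it would be for a squared Euclidean distance, although the norm is arbitrary. It implies that the loss barely distinguishes a sample mean from the true mean, even when the two are far apart in norm.

\begin{lemma}
\label{lem:sampling}
Let $\ell$ be convex and $(3,\eps)$-admissible. Let $R$ be any distribution, and let $Z$ be the average of $T^2$ independent samples from $R$. Then, for all $p$,
\[
|\E\,B(Z,p)-B(\bar R,p)|\lesssim\omega(\eps).
\]
\end{lemma}
Lemmas~\ref{lem:transfer}--\ref{lem:sampling} are proved in Appendices~\ref{app:transfer}--\ref{app:sampling}.

\subsection{Subgradient links and the exact case}
Setting $y=p$ in the definition of $\Err$ shows that $d_\Phi(p,g(p))$ is small. The link in Proposition~\ref{prop:main} is therefore an approximate subgradient. It can be made exact.

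\begin{proposition}
\label{prop:link}
Let $\ell$ be $(n,\eps)$-admissible.
\par 1. If $C=\Delta_K$ and $n\ge K$, then $\Err_\partial(\ell)\lesssim\omega(\eps)$.
\par 2. On any $C$, if $\max\{\Err(\ell),\eps\}\le r\le1/4$, then $\Err_\partial(\ell)\lesssim\omega(r)$. In particular, $\Err_\partial(\ell)\lesssim\eps^{1/4}\log^2(1/\eps)$ for convex $\ell$.
\end{proposition}

For $\eps=0$, the argument behind Lemma~\ref{lem:profile} needs no Lipschitz condition. The resulting statement is essentially known~\cite{FK}. We record it to show that the method recovers \eqref{eq:exact} under the hypotheses of~\cite{QGL}.

\begin{proposition}
\label{prop:exact}
Let $C$ be open and let $\ell$ be $(3,0)$-optimal. Then \eqref{eq:exact} holds with $\Phi$ convex and $g(p)\in\partial\Phi(p)$. If $\ell$ is strictly convex in the prediction, then $\Phi$ is strictly convex and differentiable.
\end{proposition}
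Appendices~\ref{app:link} and~\ref{app:exact} contain the two proofs.

\section{Lower bounds on the representation error}
\label{sec:lower}

We now show by explicit constructions that the rate is optimal and that the hypotheses are needed.

\begin{proposition}
\label{prop:lower}
The following losses exist.
\par 1. For all $K\ge2$, $n$ and $\eps$, an $(n,\eps)$-admissible loss on $\Delta_K$ that is infinitely differentiable and strongly convex in the prediction, with
\[
\Err(\ell)\gtrsim\omega(\eps)\Big(1+\frac{\log\min\{K,1/\eps\}}{\log n}\Big).
\]
\par 2. For all $K\ge16$, $n<\infty$ and $\eps$, an $(n,\eps)$-admissible loss on $\Delta_K$, not required to be convex, with
\[
\Err(\ell)\ge\frac1{64}\min\Big\{1,\frac{\sqrt\eps\,\log K}{\log n}\Big\}.
\]
\par 3. A convex $(2,0)$-admissible loss on $\Delta_3$ with $\Err(\ell)>0$.
\par 4. For every $\eps$, a convex $(\infty,\eps)$-optimal loss on $[0,1]$ with values in $[0,2]$ and $\Err(\ell)\ge1/16$.
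\end{proposition}

The constructions are given in Appendix~\ref{app:lower}. By Conclusion~1, both \eqref{eq:main} and Conclusion~1 of Proposition~\ref{prop:link} are optimal up to a universal constant, even among losses with the extended convexity and smoothness assumed in~\cite{QGL}. The worst case over all dimensions is thus of order $\sqrt\eps\log(1/\eps)$ when all distributions are tested, and of order $\sqrt\eps\log^2(1/\eps)$ when three atoms are tested.

Conclusion~2 identifies the role of convexity. For fixed $n$ and $\eps$, the error of a general loss can reach a constant as the number of classes grows. For convex losses, the worst-case order stops growing at $K\approx1/\eps$. Conclusions~3 and~4 show that two atoms do not suffice and that boundedness cannot replace \eqref{eq:lip}.

\section{Conclusion}
\label{sec:conclusion}

We have strengthened the uniqueness of the Fenchel-Young representation to a stability theorem. For convex Lipschitz losses, its rate is optimal simultaneously in the slack, the number of atoms and the dimension. Approximate optimality of the mean on three-point distributions is enough to place such a loss near the Fenchel-Young family, for any number of classes.

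Two gaps remain. For links that are exact subgradients, we obtain the optimal rate only on the simplex with $n\ge K$, and we do not know whether the exponent $1/4$ in the general case can be improved. For nonconvex losses with $K>1/\eps$, our upper and lower bounds may differ by a factor $\log(1/\eps)$.

\appendix[Proofs]

To \emph{test $Q$ against $p$} means to use the inequality $B(Q,p)\ge-\eps$. We fix $p_0\in C$ and write
\[
f_p(y)=\ell(y,p_0)-\ell(y,p).
\]
Then $B(y,p)=f_y(y)-f_p(y)$ and $\E_Rf_p-f_p(\bar R)=a_R(p_0)-a_R(p)$.

\subsection{Proof of Lemmas~\ref{lem:cara}--\ref{lem:entropy}}
\label{app:standard}

The probability vectors on a finite subset of $\R^d$ with a given mean form a polytope defined by nonnegativity and $d+1$ linear equations. Its vertices have at most $d+1$ nonzero entries, which gives Lemma~\ref{lem:cara}.

For Lemma~\ref{lem:sandwich}, let $f^-(z)$ and $f^+(z)$ be the infimum and supremum of $\E_Rf$ over all $R$ with mean $z$. Then $f^-$ is convex, $f^+$ is concave, and $f^+-D\le f\le f^-+D$. Separate the strict epigraph of $f^-+D$ from the hypograph of $f^+-D$ by a hyperplane. Both sets project onto $C$, which has interior points, so the hyperplane is the graph of an affine $A$ with $f^+-D\le A\le f^-+D$. Since $f^-\le f\le f^+$, we get $|f-A|\le D$.

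The quantity in Lemma~\ref{lem:entropy} is the mutual information between a variable with $n$ values and a variable with $k$ values.

\subsection{Proof of Lemma~\ref{lem:defect}}
\label{app:defect}

Suppose that $(\Phi,g)$ has uniform error $r$. The function $d_\Phi(\cdot,g(p))-d_\Phi(\cdot,g(p'))$ is affine, so $\ell(\cdot,p)-\ell(\cdot,p')$ is within $2r$ of an affine function. Hence $D(\ell)\le4r$.

Conversely, let $D=D(\ell)$, which is finite by \eqref{eq:lip}. By Lemma~\ref{lem:sandwich}, there are affine functions $A_p$ with $|A_p-f_p|\le D$ on $C$. For any such choice, put $\Phi=\sup_pA_p$. Testing $\delta_y$ gives $f_y(y)\le\sup_pf_p(y)\le f_y(y)+\eps$. Thus $\Phi$ is a finite convex function with $|\Phi(y)-f_y(y)|\le D+\eps$, and
\begin{equation}
\label{eq:affine}
\big|B(y,p)-(\Phi(y)-A_p(y))\big|\le2D+\eps .
\end{equation}
Let $g(p)$ be the gradient of $A_p$. Then
\[
d_\Phi(y,g(p))=\Phi(y)-A_p(y)-\inf_C(\Phi-A_p).
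\]
The infimum lies in $[0,2D+\eps]$, by \eqref{eq:affine} at $y=p$. Therefore $\Err(\ell)\le4D+2\eps$.

\subsection{Proof of Lemma~\ref{lem:profile}}
\label{app:profile}

\noindent\textit{Proof of Conclusion 1.} Let $z=\bar R$. For $0\le k\le T$, put
\[
\tau_k=k/T,\qquad m_k=p+\tau_k(z-p),\qquad u_k=B(p,m_k),\qquad v_k=\ell(R,m_k).
\]
The distribution $Q_k=(1-\tau_k)\delta_p+\tau_kR$ has at most $n$ atoms and mean $m_k$. For $k<T$, let
\[
s_k=B(Q_k,m_{k+1})=(1-\tau_k)(u_{k+1}-u_k)+\tau_k(v_{k+1}-v_k).
\]
By \eqref{eq:lip},
\[
s_k+B(Q_{k+1},m_k)=\frac{(u_{k+1}-u_k)-(v_{k+1}-v_k)}{T}\le\frac2{T^2}\le2\eps .
\]
Both terms on the left are at least $-\eps$, so $|s_k|\le3\eps$. Solving for $v_k-v_{k+1}$ and summing gives
\[
B(R,p)=v_0-v_T=(v_0-v_1)+\sum_{k=1}^{T-1}\Big(\frac Tk-1\Big)(u_{k+1}-u_k)-\sum_{k=1}^{T-1}\frac Tk\,s_k .
\]
By summation by parts, the first sum equals $I(z,p)-(T-1)u_1$. Also $u_1=s_0$ and $|v_0-v_1|\le1/T$. Hence
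\[
|B(R,p)-I(z,p)|\le\frac1T+3\eps T(2+\log T)\lesssim\omega(\eps).
\]

\noindent\textit{Proof of Conclusion 2.} We have $a_R(p)-a_R(z)=B(R,p)-B(z,p)$. If $R$ has at most $n-1$ atoms, Conclusion~1 applied to $R$ and to $\delta_z$ gives $D(R)\le c\,\omega(\eps)$. This settles the case $n=\infty$.

If $R$ has at most $(n-1)^j$ atoms, write $R=\sum_i\lambda_iR_i$ with at most $n-1$ components, each having at most $(n-1)^{j-1}$ atoms. With $R'=\sum_i\lambda_i\delta_{\bar R_i}$, we have
\[
a_R=a_{R'}+\sum_i\lambda_ia_{R_i}.
\]
Induction gives $D(R)\le cj\,\omega(\eps)$. Since $(n-1)^2\ge n$, we can take $j\le1+2\log N/\log n$.

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

Let $\theta=\eta/5$ and $k=\lceil\theta^{-2}\rceil$. For $0\le i\le k$, define $\tau_i\in[1/2,1)$ by
\[
\frac{1-\tau_i}{\tau_i}=o_i:=(1+\theta)^{-i},
\]
and put $m_i=(1-\tau_i)w+\tau_iz$. Then $m_0=x$ and $1-\tau_k\le o_k\le1/(k\theta)\le\theta$.

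Let $u_i=\ell(w,m_{i+1})-\ell(w,m_i)$. Test $(1-\tau_i)\delta_w+\tau_iR$ against $m_{i+1}$, and test $(1-\tau_{i+1})\delta_w+\tau_{i+1}\delta_z$ against $m_i$. Dividing by $\tau_i$ and $\tau_{i+1}$, respectively, gives
\[
B(R,m_i)-B(R,m_{i+1})\le o_iu_i+2\eps,\qquad
o_{i+1}u_i\le B(z,m_i)-B(z,m_{i+1})+2\eps .
\]
Since $o_i=(1+\theta)o_{i+1}$, we can eliminate $u_i$. Summing over $i<k$ and using $B(z,m_k)\ge-\eps$, we obtain
\[
B(R,x)-B(R,m_k)\le(1+\theta)\big(B(z,x)+\eps\big)+5k\eps .
\]
The right side is nonnegative. Now $m_k=\lambda x+(1-\lambda)z$ with $\lambda=2(1-\tau_k)\le2\theta$, and $B(R,z)=0$. Convexity gives $B(R,m_k)\le\lambda B(R,x)$, so
\[
B(R,x)\le\frac{(1+\theta)(B(z,x)+\eps)+5k\eps}{1-2\theta}.
\]
For $\theta\le1/5$ we have $(1+\theta)/(1-2\theta)\le1+5\theta=1+\eta$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:signs}}
\label{app:signs}

Fix $t$. Let $G_j$ be the supremum of the expectation over all permitted $x,v_1,\dots,v_b$ with $b=2^j$. Zero vectors are permitted, so $0\le G_j\le1$.

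For $j=0$, let $v_1=t(w-w')$ with $w,w'\in C$, and put $y_\pm=x\pm v_1$. With $\lambda=2t/(1+2t)$, we have
\[
q:=(1-\lambda)y_++\lambda w'=(1-\lambda)y_-+\lambda w .
\]
Test $(1-\lambda)\delta_{y_+}+\lambda\delta_{w'}$ against $y_+$. Since $\|q-y_+\|\le\lambda$, this and \eqref{eq:lip} give $(1-\lambda)B(y_+,q)\le\eps+\lambda^2$. Also $B(y_+,q)\le\lambda$. Hence
\[
B(y_+,q)\le\eps+2\lambda^2\le\eps+8t^2,
\]
and the same holds for $y_-$. Testing $\frac12(\delta_{y_+}+\delta_{y_-})$ against $q$ now gives $G_0\le2\eps+8t^2$.

For $b=2^{j+1}$, let $U$ and $U'$ be the signed sums over the two halves of the indices. The points $x\pm U$ lie in $C$, because $C$ is convex. Let $R$ be uniform on $x+U\pm U'$. Lemma~\ref{lem:transfer} with $z=x+U$ and $w=x-U$ gives
\begin{align*}
\E_{Y\sim R}B(Y,x)&=\E_{Y\sim R}B(Y,x+U)+B(R,x)\\
&\le\E_{Y\sim R}B(Y,x+U)+(1+\eta)B(x+U,x)+c\,\eps/\eta^2 .
\end{align*}
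Given $U$, the first term on the last line has expectation at most $G_j$. Likewise $\E B(x+U,x)\le G_j$. Choosing $\eta=2^{-j/3}$, we obtain
\[
\frac{G_{j+1}}{2^{j+1}}\le\big(1+2^{-j/3}\big)\frac{G_j}{2^j}+c\,\eps\,2^{-j/3}.
\]
Since $\sum_j2^{-j/3}<\infty$, it follows that $G_j/2^j\lesssim G_0+\eps\lesssim t^2+\eps$.

\subsection{Proof of Lemma~\ref{lem:sampling}}
\label{app:sampling}

Let $z=\bar R$, and let $Z_N$ be the average of $N$ independent samples from $R$. Fix $p$ and $2\le k\le T$, and put
\[
\tau=k/T,\qquad m(y)=(1-\tau)p+\tau y,\qquad r_N=\E\,\ell(p,m(Z_N))-\ell(p,m(z)).
\]
Jensen's inequality and \eqref{eq:lip} give $0\le r_N\le\tau$. We claim that, for $k<T$ and every power of two $N\ge T$,
\begin{equation}
\label{eq:contract}
r_{2N}\le\frac{r_N}2+\frac{c\,k\eps}{1-\tau}.
\end{equation}
Let $V,V'$ be independent copies of $Z_N$. Their midpoint $M$ has the law of $Z_{2N}$. Let $Q=(1-\tau)\delta_p+\tau\delta_V$, a random distribution with mean $m(V)$. We bound $\E B(Q,m(M))$ from both sides.

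\smallskip\noindent\textit{Upper bound.} Let $b$ be the least power of two with $b\ge k$. Then $b<2k$ and $b$ divides $N$. Split the samples forming $V$ and $V'$ into $b$ equal blocks each, with block averages $W_i$ and $W_i'$. Put $t=\tau/(2b)$ and $v_i=t(W_i-W_i')$. Then $t^2\le T^{-2}\le\eps$ and
\[
m(V)=m(M)+\sum_iv_i .
\]
Exchanging $W_i$ with $W_i'$ preserves their joint law, fixes $M$, and changes the sign of $v_i$. All the points $m(M)+\sum_i\sigma_iv_i$ therefore lie in $C$. Applying Lemma~\ref{lem:signs} conditionally on the samples gives
\[
\E\,B(m(V),m(M))=\E\,B\Big(m(M)+\sum_i\sigma_iv_i,\;m(M)\Big)\le c\,k\eps .
\]
The point $m(M)$ is the midpoint of $m(V)$ and $m(V')$. Lemma~\ref{lem:transfer} with $\eta=1$ thus yields, with a larger constant,
\begin{equation}
\label{eq:up}
\E\,B(Q,m(M))\le c\,k\eps .
\end{equation}

\smallskip\noindent\textit{Lower bound.} Let $S=\E[\ell(V,m(M))-\ell(V,m(V))]$. By definition,
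\begin{equation}
\label{eq:identity}
\E\,B(Q,m(M))=(1-\tau)(r_{2N}-r_N)+\tau S .
\end{equation}
Consider the prediction $q=m((V+z)/2)$. It is the midpoint of $m(V)$ and $m(z)$, so convexity gives
\[
\E[\ell(p,q)-\ell(p,m(V))]\le-r_N/2 .
\]
It also equals $\E[m(M)\mid V]$, so Jensen's inequality gives
\[
\E[\ell(V,q)-\ell(V,m(V))]\le S .
\]
Testing $Q$ against $q$ and taking expectations, we obtain $-\eps\le-(1-\tau)r_N/2+\tau S$. Substituting into \eqref{eq:identity} gives
\[
\E\,B(Q,m(M))\ge(1-\tau)\Big(r_{2N}-\frac{r_N}2\Big)-\eps .
\]
Together with \eqref{eq:up}, this proves \eqref{eq:contract}.

\smallskip\noindent\textit{Summation.} Apply \eqref{eq:contract} $\log_2T$ times, starting from $N=T$. Since $r_T/T\le k/T^2\le k\eps$, we get
\[
r_{T^2}\lesssim\frac{k\eps T}{T-k}\qquad(k<T).
\]
For $k=T$ we use $r_{T^2}\le1$. By \eqref{eq:I},
\[
0\le\E\,I(Z,p)-I(z,p)\lesssim\frac1{T-1}+\sum_{k=2}^{T-1}\frac{\eps T^2}{(k-1)(T-k)}\lesssim\frac1T+\eps T\log T\lesssim\omega(\eps).
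\]
Conclusion~1 of Lemma~\ref{lem:profile}, applied to $\delta_Z$ and $\delta_z$, completes the proof.

\subsection{Proof of Proposition~\ref{prop:main} and Corollary~\ref{cor:risk}}
\label{app:main}

\noindent\textit{Proof of Conclusion 2.} Among distributions with a fixed mean, $a_R$ is affine in $R$. By Lemma~\ref{lem:cara}, $D(\ell)$ is therefore the supremum of $D(R)$ over distributions with at most $d+1$ atoms. Lemmas~\ref{lem:profile} and~\ref{lem:defect} give \eqref{eq:nonconvex}.

\smallskip\noindent\textit{Proof of Conclusion 1.} Let $R$ have mean $z$. Let $\hat R$ be the empirical distribution of $T^2$ independent samples from $R$, and let $Z$ be its mean. Since $\E\,\ell(\hat R,p)=\ell(R,p)$,
\[
a_R(p)=\E\,a_{\hat R}(p)+\big[\E\,B(Z,p)-B(z,p)\big]+\big[\E\,\ell(Z,Z)-\ell(z,z)\big].
\]
The last bracket does not depend on $p$, and the first bracket is $O(\omega(\eps))$ by Lemma~\ref{lem:sampling}. The distribution $\hat R$ has fewer than $4/\eps$ atoms, so Lemma~\ref{lem:profile} gives
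\[
D(R)\le\E\,D(\hat R)+c\,\omega(\eps)\lesssim\omega(\eps)\Big(1+\frac{\log(1/\eps)}{\log n}\Big).
\]
By Lemma~\ref{lem:defect}, the same bound holds for $\Err(\ell)$. The smaller of this bound and \eqref{eq:nonconvex} is \eqref{eq:main}.

\smallskip\noindent\textit{Proof of Corollary~\ref{cor:risk}.} Choose $(\Phi,g)$ with uniform error at most $r$. For $R$ with mean $z$, we have $B(R,p)=\E_R[B(Y,p)-B(Y,z)]$. This is within $2r$ of
\[
\E_R\big[d_\Phi(Y,g(p))-d_\Phi(Y,g(z))\big]=d_\Phi(z,g(p))-d_\Phi(z,g(z)),
\]
and $0\le d_\Phi(z,g(z))\le r$. Apply this conditionally on $X$ and average.

\subsection{Proof of Proposition~\ref{prop:link}}
\label{app:link}

We first prove a rounding statement. Let $0<\beta\le1/4$ and $s=\sqrt\beta$. Suppose that affine functions $A_p$, $p\in C$, satisfy
\begin{equation}
\label{eq:round}
A_{p'}(p)\le A_p(p)+\beta,\qquad \sup_C|A_p-A_{p'}|\le\|p-p'\|+s
\end{equation}
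for all $p,p'$, and let $\Phi=\sup_pA_p$. We show that for each $p$ there is an affine $A_p^*\le\Phi$ with
\begin{equation}
\label{eq:rounded}
A_p^*(p)=\Phi(p),\qquad\sup_C|A_p^*-A_p|\lesssim\omega(\beta).
\end{equation}

\smallskip\noindent\textit{Step 1: if $A\le\Phi$ is affine and $A(x)\ge\Phi(x)-4\beta$, then $A\le A_x+8s$ on $C$.} Let $w\in C$ and $x'=(1-s)x+sw$. By \eqref{eq:round}, the function $A_{x'}-A_x$ is at most $\beta$ at $x$ and at most $2s$ at $w$. It is thus at most $3\beta$ at $x'$. Since $A(x')\le\Phi(x')\le A_{x'}(x')+\beta$, we get $(A-A_x)(x')\le4\beta$. Also $(A-A_x)(x)\ge-4\beta$. Therefore $s\,(A-A_x)(w)\le8\beta$.

\smallskip\noindent\textit{Step 2: if $A_q(p)\ge\Phi(p)-\beta$, then $\sup_C|A_q-A_p|\lesssim\omega(\beta)$.} Step~1 gives $A_q\le A_p+8s$. For the reverse bound, note that the convex function $\Phi-A_q$ is at most $\beta$ at $p$ and at $q$, and hence on the segment between them.

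Put $x_j=p+2^{-j}(q-p)$ and $h=A_{x_{j+1}}-A_q$. Then $h(p)\le\beta$ and $h(x_{j+1})\ge-\beta$, so
\[
h(x_j)=2h(x_{j+1})-h(p)\ge-3\beta .
\]
It follows that $A_{x_{j+1}}(x_j)\ge\Phi(x_j)-4\beta$, and Step~1 gives $A_{x_{j+1}}\le A_{x_j}+8s$. With $J=\lceil\log_2(1/s)\rceil$, we conclude that
\[
A_p\le A_{x_J}+2s\le A_q+(8J+2)s .
\]

Now choose $q_i$ with $A_{q_i}(p)\to\Phi(p)$. These affine functions are uniformly bounded on $C$, so a subsequence converges. By Step~2, its limit satisfies \eqref{eq:rounded}.

The gradient $g(p)$ of $A_p^*$ lies in $\partial\Phi(p)$, and $d_\Phi(y,g(p))=\Phi(y)-A_p^*(y)$. If moreover $|A_p-f_p|\le D:=D(\ell)$, then \eqref{eq:affine} gives
\begin{equation}
\label{eq:linkbound}
\Err_\partial(\ell)\lesssim D+\eps+\omega(\beta).
\end{equation}

\noindent\textit{Proof of Conclusion 1.} Let $R_y=\sum_iy_i\delta_{e_i}$ and $A_p(y)=\E_{R_y}f_p$. Then $A_p$ is affine and $|A_p-f_p|\le D$. Since $n\ge K$, we have $A_p(p)-A_{p'}(p)=B(R_p,p')\ge-\eps$. With \eqref{eq:lip}, this gives \eqref{eq:round} for $\beta=\eps$. Finally, $D\le4\Err(\ell)\lesssim\omega(\eps)$ by \eqref{eq:nonconvex}, and \eqref{eq:linkbound} applies.

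\smallskip\noindent\textit{Proof of Conclusion 2.} If $r>1/36$, use $\Err_\partial\le1$. Otherwise take the functions $A_p$ of Appendix~\ref{app:defect}. They satisfy
\[
A_{p'}(p)\le A_p(p)+2D+\eps,\qquad\sup_C|A_p-A_{p'}|\le\|p-p'\|+2D .
\]
Since $D\le4r$, condition \eqref{eq:round} holds with $\beta=9r$, and \eqref{eq:linkbound} gives $\Err_\partial(\ell)\lesssim\omega(r)$. For convex $\ell$, take $r=c\sqrt\eps\log^2(1/\eps)$ when this is at most $1/4$, and use $\Err_\partial\le1$ otherwise.

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

Let $R$ have two atoms and mean $z$, and let $p\in C$. Since $C$ is open, $p=(1-\tau_0)w+\tau_0z$ for some $w\in C$ and $\tau_0\in(0,1)$. Put $m_\tau=(1-\tau)w+\tau z$, and let $u,v,\tilde v$ denote $\ell(w,m_\tau)$, $\ell(R,m_\tau)$, $\ell(z,m_\tau)$ as functions of $\tau$.

Divide $[\tau_0,1]$ into equal intervals of length $t$, and write $\Delta$ for the increment over $[\tau,\tau+t]$. Optimality at the two endpoints gives, as in Appendix~\ref{app:profile},
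\[
0\le(1-\tau)\Delta u+\tau\Delta v\le t(\Delta u-\Delta v),
\]
and the same holds with $\tilde v$ in place of $v$. Hence $\tau_0|\Delta v-\Delta\tilde v|\le t\,\Delta(2u-v-\tilde v)$. The right side telescopes, so summing and letting $t\to0$ gives $a_R(p)=a_R(z)$.

Thus every $f_p$ is affine. Moreover $\Phi(y):=\max_pf_p(y)=f_y(y)$, so \eqref{eq:exact} holds with $g(p)=\nabla f_p\in\partial\Phi(p)$.

If $\ell$ is strictly convex in the prediction, then $B(y,p)>0$ for $y\ne p$, so $\Phi$ is strictly convex. Each $\ell(y,\cdot)$ is also continuous on the open set $C$, so $g$ is continuous. A convex function with a continuous selection of subgradients is differentiable.

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

In each case we bound $D(\ell)$ from below and use $\Err(\ell)\ge D(\ell)/4$.

\smallskip\noindent\textit{Proof of Conclusion 1.} We may assume that $\eps\le\eps_0$ for a small universal $\eps_0$, since the example for $\eps_0$ serves for all larger $\eps$. Put
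\[
\rho=\eps^{1/16},\qquad k=\min\{K-1,\lfloor\rho^{-1/2}\rfloor\},\qquad\mu(y)=\sum_{i\le k}(y_i+\rho)\in[\rho,2].
\]
If $K=2$, let $h(y)=y_1^2$. If $K\ge3$, then $k\ge2$, and we let
\[
h(y)=\frac{\mu(y)H(x(y))}{\log\min\{n,k\}},\qquad x(y)=\Big(\frac{y_i+\rho}{\mu(y)}\Big)_{i\le k}\in\Delta_k .
\]
Every $Q$ with at most $n$ atoms and mean $m$ satisfies
\begin{equation}
\label{eq:hdefect}
|\E_Qh-h(m)|\le\mu(m).
\end{equation}
For $K=2$, this follows from $\mathrm{Var}(Y_1)\le m_1$. For $K\ge3$, it follows from Lemma~\ref{lem:entropy}, because $x(m)$ is the mixture of the vectors $x(y)$ with weights $Q(y)\mu(y)/\mu(m)$. Define
\begin{align*}
\Pi(y,p)&=h(y)\log\mu(p)+h(p)\Big(\frac{\mu(y)}{\mu(p)}-1\Big),\\
10\,\ell(y,p)&=\|y-p\|_2^2+(\mu(y)-\mu(p))^2+\sqrt\eps\,\Pi(y,p).
\end{align*}

\textit{Convexity and the Lipschitz bound.} We take derivatives along Euclidean unit vectors $v$. For $i\le k$, the $i$th partial derivative of $\mu H(x)$ is $\log(\mu/(y_i+\rho))\in[0,\log(2/\rho)]$. Its second derivative along $v$ is
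\[
\frac{(\sum_{i\le k}v_i)^2}{\mu}-\sum_{i\le k}\frac{v_i^2}{y_i+\rho}\in[-1/\rho,0].
\]
Hence $h$ and its first two derivatives are $O(\rho^{-1})$, which is also clear for $K=2$. The derivative of $\mu$ is at most $\sqrt k\le\rho^{-1}$ in absolute value, so $\log\mu$, $1/\mu$ and their first two derivatives are $O(\rho^{-5})$.

As $\sqrt\eps=\rho^8$, the first two derivatives of $\sqrt\eps\,\Pi(y,\cdot)$ are $O(\rho^2)$, and so at most $1$ in absolute value for small $\eps_0$. Thus $\|y-p\|_2^2+\sqrt\eps\,\Pi(y,p)$ is strongly convex in $p$, and so is $\ell$. The three terms of $10\ell$ have Lipschitz constants at most $2$, $2$ and $1$ for $\|\cdot\|_1$, which gives \eqref{eq:lip}.

\textit{Optimality.} Let $Q$ have at most $n$ atoms and mean $m$. At $p=m$, the convex function $\E_Q[\|Y-p\|_2^2+\sqrt\eps\,\Pi(Y,p)]$ has gradient $\sqrt\eps\,\theta\nabla\mu$, where $\theta=(\E_Qh-h(m))/\mu(m)$. By \eqref{eq:hdefect}, $|\theta|\le1$. Writing $t=\mu(p)-\mu(m)$, we get
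\[
10\,B(Q,p)\ge t^2+\sqrt\eps\,\theta t\ge-\eps/4 .
\]

\textit{The defect.} Apart from $h(y)\log\mu(p)$, every term of $\ell$ is a function of $y$ alone plus a function affine in $y$. Since $\mu(e_1)/\mu(e_K)\ge1/(k\rho)\ge\eps^{-1/32}$, every $R$ satisfies
\[
D(R)\ge|a_R(e_1)-a_R(e_K)|\ge\frac{\omega(\eps)}{320}\,|\E_Rh-h(\bar R)| .
\]
For $K=2$, the uniform distribution on $e_1,e_2$ has $|\E_Rh-h(\bar R)|=1/4$, which suffices.

For $K\ge3$, let $R$ be uniform on $e_1,\dots,e_k$. Then $\mu=1+k\rho$ at $\bar R$ and at each atom, and $H(x(\bar R))=\log k$. For $i\le k$, the vector $x(e_i)$ has mass $\lambda\le\rho^{1/2}$ outside coordinate $i$. Hence, for small $\eps_0$,
\[
H(x(e_i))\le H(\lambda,1-\lambda)+\lambda\log k\le\tfrac12\log k .
\]
It follows that
\[
h(\bar R)-\E_Rh\ge\frac12\max\Big\{1,\frac{\log k}{\log n}\Big\}.
\]
Finally, $\log k\gtrsim\log\min\{K,1/\eps\}$, which proves the claim.

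\smallskip\noindent\textit{Proof of Conclusion 2.} Let $u$ be the center of $\Delta_K$, and put
\[
\kappa=\min\Big\{\frac{\sqrt\eps}{\log n},\frac1{\log K}\Big\},\qquad
U(y)=y_1+\kappa H\Big(\frac{y+u}2\Big),\qquad
\ell(y,p)=\frac{(U(y)-U(p))^2}8 .
\]
The partial derivatives of $H((y+u)/2)$ differ from one another by at most $\frac12\log(K+1)\le\log K$. So $U$ is $2$-Lipschitz in total variation, and \eqref{eq:lip} holds. If $Q$ has at most $n$ atoms, Lemma~\ref{lem:entropy} gives
\[
8B(Q,p)\ge-(\E_QU-U(\bar Q))^2\ge-(\kappa\log n)^2\ge-\eps .
\]
Let $R$ be uniform on the vertices. By Lemma~\ref{lem:entropy} and $K\ge16$,
\[
H\Big(\frac{e_i+u}2\Big)\le\log2+\frac12\log K\le\frac34\log K,
\]
so $U(u)-\E_RU\ge\frac\kappa4\log K$. Up to an additive constant, $a_R(p)=\frac14(U(u)-\E_RU)\,U(p)$. Since $U(e_1)-U(e_2)=1$, we obtain $D(R)\ge\frac\kappa{16}\log K$.

\smallskip\noindent\textit{Proof of Conclusion 3.} Take $\ell(y,p)=\frac12\|y-p\|^2$ with the total variation norm. It is convex and satisfies \eqref{eq:lip}. The triangle and Cauchy--Schwarz inequalities give
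\[
\lambda\|y-p\|^2+(1-\lambda)\|y'-p\|^2\ge\lambda(1-\lambda)\|y-y'\|^2,
\]
with equality at $p=\lambda y+(1-\lambda)y'$. So $\ell$ is $(2,0)$-optimal. However,
\[
\ell(y,e_1)-\ell(y,e_2)=\tfrac12\big[(1-y_1)^2-(1-y_2)^2\big]
\]
is not affine on $\Delta_3$, so $D(\ell)>0$.

\smallskip\noindent\textit{Proof of Conclusion 4.} Take $\ell(y,p)=(y-p)^2+y^2\max\{1-p/\eps,0\}$, which is convex and has values in $[0,2]$. If $Q$ has mean $m$, then $\E_QY^2\le m$, so
\[
B(Q,p)\ge-m\max\{1-m/\eps,0\}\ge-\eps .
\]
For $R$ uniform on $\{0,1\}$, we have $a_R(0)-a_R(1)=1/4$. Hence $\Err(\ell)\ge1/16$.

\end{document}
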